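# Optimal Response Functions and the Scalability Limit of the Lotka–Volterra Decision-Making Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competition for a conserved resource lets a physical system choose among uncertain options. Niiyama et al. proposed a bandit method of this kind and predicted, from its Lotka–Volterra mean dynamics, that it finds the best of $N$ arms in $O(\log N)$ plays. Here, we determine how fast the method becomes when its time-independent response to rewards is chosen optimally. We consider one best arm and $N-1$ identical inferior arms, with known reward laws and a fixed error probability $\delta$. For nonnegative responses, the minimum number of plays is asymptotic to $N\log(1/\delta)J(N)$, where $J$ is given by a variational formula valid for every pair of distinct laws. The order is $N\log N$ if and only if the likelihood ratio is bounded above. For Gaussian rewards with a common variance, the order is $N$, and the coefficient scales as the inverse fourth power of a small gap. If penalties of up to half the total resource are allowed, the rewards have densities, and $\delta$ is small, exactly two orders occur: $N\log N$ when the log-likelihood ratio is bounded, and $N$ otherwise.

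## 1. Introduction

Conservation laws can do part of the work of an algorithm. In the tug-of-war method for the multi-armed bandit (MAB) problem, a body of fixed volume extends toward rewarding options and thereby withdraws from the others [1,2]. The idea has been realized in photonic systems, where scalability in the number of arms $N$ is a central concern [3].

Niiyama et al. [4] gave a particularly simple $N$-armed method, in which each arm owns a segment that grows in response to its rewards. They related the mean dynamics to the competitive Lotka–Volterra (LV) equation and obtained an identification time of $O(\log N)$. They left open how small the step size must be for this description to apply. They also noted that the response function is arbitrary, and studied a linear one.

General MAB theory already excludes $O(\log N)$ as a uniform guarantee. For bounded rewards, accuracy $\Delta$, and error probability $\delta$, the worst-case cost is $\Theta(N\Delta^{-2}\log(1/\delta))$ [5,6], and the leading constant has been studied for elimination algorithms [7]. Those algorithms keep sample means and follow a schedule, so they do not tell us what a fixed physical response can achieve.

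Meanwhile, the rule of Ref. [4] belongs to the linear reinforcement schemes, whose small-step limit is well understood [8,9]. Their probability of converging to a wrong arm has been bounded with exponential test functions [10,11] and analyzed for decreasing steps with two arms [12]. These are the closest earlier results. They take the response as given. To our knowledge, the identification time has not been optimized over responses for large $N$.

In this study, we carry out this optimization. We find the exact asymptotics for nonnegative responses and, under the conditions stated in Sec. 3, the exact order for signed responses. The proofs use a time-dependent version of the test functions of Refs. [10,11], suggested by the theory of continuous-state branching processes [13]. The answer is governed by the extremes of the likelihood ratio, as in finite-memory testing [14] and social learning [15]. The idea of reacting only to rare and highly informative observations is taken from Ref. [14].

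## 2. Model

We consider the type of problem used for the scalability test in Ref. [4]. Arm 1 is the best arm and has reward law $\phi_1$. Arms $2,\dots,N$ have a different law $\phi_0$. Rewards are independent. We regard $\phi_0$ and $\phi_1$ as densities with respect to a common measure, so discrete rewards are included. We write $\langle\cdot\rangle_j$ for the average over $\phi_j$, $r=\phi_1/\phi_0$ for the likelihood ratio, and $y_\pm=\max\{\pm y,0\}$.

The segments have initial lengths $S_i(0)=1$ and total length $S=\sum_iS_i$. Each play consists of three processes.

**(i) Selection:** Arm $i$ is drawn with probability $P_i=S_i/S$.

**(ii) Play:** A reward $x$ is received from that arm.

**(iii) Update:** Its segment becomes
$$S_i(\tau+1)=\max\{S_i(\tau)+f(x)S(\tau),\,0\}.\tag{1}$$

We assume $f\ge-1/2$, so that one play never removes more than half of the total length. We call $\beta=f/(1+f)$ the *response*. When arm $i$ is played, Eq. (1) gives
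$$P_k(\tau+1)=P_k+\tilde\beta\,(\mathbf 1_{k=i}-P_k),\qquad \tilde\beta=\max\Big\{\beta(x),-\frac{P_i}{1-P_i}\Big\}.\tag{2}$$
Note that $\beta\le\tilde\beta\le\beta_+$. An arm whose probability reaches zero is *extinct* and is never played again.

We take Eq. (2) as the definition of the method for any measurable $\beta$ with values in $[-1,1]$. The response may be designed using $N,\delta,\phi_0,\phi_1$, but it is the same for all arms and all times. The choice of Ref. [4] is $\beta(x)=bx$ with $0<b\ll1$, which we truncate to $[-1,1]$.

As in Ref. [4], the error probability is the ensemble average $\mathcal E(\tau)=1-\mathsf EP_1(\tau)$. Let $\tau^*(\beta)$ be the first $\tau$ with $\mathcal E(\tau)\le\delta$, or $\infty$ if there is none. We study
$$\tau_+^*=\min_{0\le\beta\le1}\tau^*(\beta),\qquad \tau_\pm^*=\min_{-1\le\beta\le1}\tau^*(\beta)$$
as $N\to\infty$, with $\phi_0\ne\phi_1$ and $\delta\in(0,1)$ fixed.

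## 3. Results and Discussions

We first state the results and then explain the mechanism behind them. For a function $g$ with $\langle|g|\rangle_0<\infty$, let
$$\psi_g(\theta)=\langle1-e^{-\theta g_+}\rangle_1-\theta\langle g\rangle_0 .\tag{3}$$
For $X>1$, with the convention $1/0=\infty$, let
$$J(X)=\inf_{g\ge0}\int_{1/X}^1\frac{d\theta}{[\psi_g(\theta)]_+}.\tag{4}$$

**Result 1.** *For every pair $\phi_0\ne\phi_1$ and every $\delta\in(0,1)$,*
$$\tau_+^*=(1+o(1))\,N\log(1/\delta)\,J(N).\tag{5}$$

**Result 2.** *(a) $J(N)/\log N\to1/C$, where*
$$C=\sup\{\langle g\rangle_1-\langle g\rangle_0:\ g\ge0,\ \psi_g(1)\ge0\}\in(0,\infty].\tag{6}$$
*$C$ is finite if and only if $\phi_1\le R\phi_0$ almost everywhere for some $R<\infty$. In that case, with the smallest such $R$,*
$$C=\inf_{\lambda>R-1}\langle h_\lambda(r)\rangle_0,\qquad h_\lambda(r)=(1+\lambda)(r-1)_+-(1+\lambda-r)z_\lambda(r),\tag{7}$$
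$$z_\lambda(r)=\Big[\log\frac{\lambda r}{1+\lambda-r}\Big]_+.\tag{8}$$

*(b) For Gaussian laws with means $\mu_1>\mu_0$ and common variance $\sigma^2$, $J(N)$ has a finite limit $J_\infty$. If $d=(\mu_1-\mu_0)/\sigma\le1$, then $d^{-4}/78\le J_\infty\le Kd^{-4}$ for an absolute constant $K$.*

**Result 3.** *(a) If $\phi_0/R\le\phi_1\le R\phi_0$ for some $R<\infty$ and $\delta\le1/(16R^2)$, then $\tau_\pm^*=\Theta(N\log N)$.*

*(b) If no such $R$ exists and both laws have Lebesgue densities, then $\tau_\pm^*=\Theta(N)$ for every $\delta\in(0,1)$. This order is attained by a three-valued response that does not depend on $N$.*

As an illustration, take the values $\mu_1=0.6$, $\mu_0=0.2$, and $\delta=0.05$ used in Ref. [4]. For binary rewards, $\tau_+^*/(N\log N)$ tends to approximately $2.65$ (Sec. 3.3). For Gaussian rewards, the linear response needs at least order $N\log N$ plays however $b$ is tuned (Sec. 3.2), whereas a nonlinear response needs only order $N$. Result 2(b) also gives the price of this improvement: the coefficient scales as $d^{-4}$, in contrast to the inverse-square dependence on the gap for unrestricted algorithms.

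### 3.1 Hidden Branching Dynamics

The following picture motivates Eq. (4), although the proofs do not rely on it. Let $\beta=g/N\ge0$ and measure time in units of $N$ plays. While arm 1 is rare, $Z=NP_1$ jumps by $g(x)$ at rate $Z$ and decays at rate $\langle g\rangle_0Z$. This is a continuous-state branching process, whose Laplace exponent evolves by $\dot\theta=\psi_g(\theta)$. The LV equation retains only the slope $\psi_g'(0)$. The full function also determines whether arm 1 is lost, and whether $Z$ explodes in finite time. Explosion is possible when $\int_0d\theta/\psi_g$ converges [13], and this is how a nonnegative response can remove the factor $\log N$.

We now derive exact relations. Write $P=P_1(\tau)$ and $P'=P_1(\tau+1)$, and let $\mathsf E_\tau$ be the expectation given the first $\tau$ plays. With probability $P$, arm 1 is played and $P'\le P+\beta_+(1-P)$. Otherwise, $P'\le P(1-\beta)$. Hence, for $\theta\ge0$,
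$$\mathsf E_\tau e^{-\theta P'}\ge e^{-\theta P}\Big\{1-P\,\psi_\beta\big(\theta(1-P)\big)+(1-P)\big\langle e^{\theta P\beta}-1-\theta P\beta\big\rangle_0\Big\},\tag{9}$$
with equality if $\beta\ge0$. The last term in the braces is nonnegative.

The function $\psi_g$ is continuous and concave, and $\psi_g(0)=0$. Therefore $\chi_g(\theta)=\psi_g(\theta)/\theta$ is nonincreasing. For $g\ge0$, monotone convergence gives
$$\chi_g(0+)=\gamma_g:=\langle g\rangle_1-\langle g\rangle_0 .$$
We call $g\ge0$ *admissible* if $\psi_g(1)\ge0$. This implies $\langle g\rangle_0\le1$. If the integral in Eq. (4) is finite, then $\psi_g>0$ on $(0,1)$, so $g$ is admissible.

Because $\psi_{cg}(\theta)=\psi_g(c\theta)$, every $g\ge0$ satisfies
$$\int_u^v\frac{d\theta}{[\psi_g(\theta)]_+}\ge vJ(v/u)\qquad(0<u<v).\tag{10}$$

For small $s>0$, the function $g^\circ=s\mathbf 1_{\{\phi_1>\phi_0\}}$ has $\psi_{g^\circ}(1)>0$. Together with $\psi_g\le1$ for $g\ge0$, this gives $1-1/N\le J(N)=O(\log N)$. The function $J$ is nondecreasing. Moreover, $J(X)/\log X$ is nonincreasing, because $1/[\chi_g]_+$ is a nonincreasing function of $\log(1/\theta)$. It follows that $J(cN)/J(N)\to1$ for each fixed $c>0$.

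Finally, for a response with $\langle\beta\rangle_0\ge0$ and an initial value $v_0\ge1$, define
$$v_{k+1}=v_k+[\psi_\beta(v_k)]_+ .\tag{11}$$
Since $\psi_\beta\le1$, we have $v_{k+1}\le\omega v_k$ with $\omega=1+1/v_0$. Whenever $\psi_\beta(v_k)>0$, the monotonicity of $\chi_\beta$ yields
$$\int_{v_k/\omega}^{v_{k+1}/\omega}\frac{d\theta}{[\psi_\beta]_+}\le\frac{\log(v_{k+1}/v_k)}{\chi_\beta(v_k)}\le1,\qquad \int_{v_k}^{v_{k+1}}\frac{d\theta}{[\psi_\beta]_+}\ge\frac{v_{k+1}-v_k}{\omega\,\psi_\beta(v_k)}=\frac1\omega .\tag{12}$$

### 3.2 Limit on the Size of the Response

We show that, for every response with $\langle\beta\rangle_0\ge0$, every $v_0\ge1$, and every $\eta\in(0,1)$,
$$\mathcal E(\tau)\ge\exp\Big(-\frac{v_\tau}{(1-\eta)N}\Big)-\eta-e^{-\eta v_0}.\tag{13}$$

Put $\theta_k=v_k/(1-\eta)$ and suppose that $P<\eta$. Let $y=P[\psi_\beta(\theta_k(1-P))]_+$, so that $0\le y\le P$. Since $\theta_k(1-P)\ge v_k$, the monotonicity of $\chi_\beta$ gives
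$$y\le P\,\frac{1-P}{1-\eta}\,[\psi_\beta(v_k)]_+=P(1-P)(\theta_{k+1}-\theta_k).$$
Using $1-y\ge e^{-y/(1-y)}\ge e^{-y/(1-P)}$ in Eq. (9), we obtain $\mathsf E_\tau e^{-\theta_kP'}\ge e^{-\theta_{k+1}P}$.

Let $\zeta$ be the first time at which $P_1\ge\eta$. We have shown that $\exp(-\theta_{\tau-t}P_1(t))$, $0\le t\le\tau$, is a submartingale when stopped at $\zeta$. On $\{\zeta\le\tau\}$, its stopped value is at most $e^{-\eta v_0}$. Thus
$$e^{-\theta_\tau/N}\le\Pr(\zeta>\tau)+e^{-\eta v_0}.$$
Since $\mathcal E(\tau)\ge\Pr(\zeta>\tau)-\eta$, Eq. (13) follows.

Now take $v_0=\eta^{-2}$ with $\delta+2\eta<1$. Because $e^{-1/\eta}\le\eta$, the condition $\mathcal E(\tau)\le\delta$ requires
$$v_\tau\ge(1-\eta)N\log\frac1{\delta+2\eta}.\tag{14}$$
If $m=\langle\beta\rangle_0>0$, then $\psi_\beta(v)\le1-mv$ and $m\le1$, so $v_k\le\max\{v_0,1/m\}$ for all $k$. We let $N\to\infty$ and then $\eta\to0$ in Eq. (14). Every response with $\tau^*(\beta)<\infty$ must then satisfy
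$$\langle\beta\rangle_0\le\frac{1+o(1)}{N\log(1/\delta)},\tag{15}$$
where the $o(1)$ is uniform in $\beta$. The inequality is trivial when $m\le0$.

Equation (15) is a necessary condition on the step size left open in Ref. [4]. For example, their Gaussian setting with $b=0.005$, $\mu_0=0.2$, and $\sigma^2=1/4$ has $1/m<1001$. Equation (13) with $v_0=1001$ and $\eta=0.01$ shows that the error never falls to $0.05$ once $N\ge400$.

A small response, in turn, makes growth slow. By Eq. (2),
$$\mathsf E_\tau(P'-P)_+\le\Gamma P,\qquad\Gamma=\langle\beta_+\rangle_1+\langle\beta_-\rangle_0 .\tag{16}$$
Hence $\mathsf EP_1(\tau)\le e^{\Gamma\tau}/N$, and
$$\tau^*(\beta)\ge\Gamma^{-1}\log[(1-\delta)N].\tag{17}$$

Consider the truncated linear response and Gaussian rewards with $\mu_0>0$. Then $\langle\beta\rangle_0>0$, because $\beta$ is odd and $\phi_0(x)>\phi_0(-x)$ for $x>0$. The ratio $\Gamma/\langle\beta\rangle_0$ is continuous in $b$ and has finite limits as $b\to0$ and $b\to\infty$, so it is bounded. Equations (15) and (17) therefore give $\tau^*=\Omega(N\log N)$, uniformly in $b$.

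The same equations show why faster nonnegative responses must be tuned to the laws. Suppose that $\beta\ge0$ also reaches error $\delta$ in some problem whose *inferior* arms have law $\phi_1$. Then Eq. (15) bounds $\Gamma=\langle\beta\rangle_1$, and the response needs at least $(1-o(1))N\log N\log(1/\delta)$ plays in our problem.

### 3.3 Efficiency of Nonnegative Responses

We first prove the lower bound in Result 1. Let $\beta\ge0$ and $\mathcal E(\tau)\le\delta$, and take $v_0=\eta^{-2}$. We sum the first inequality of Eq. (12) over $k<\tau$. Steps with $\psi_\beta(v_k)\le0$ contribute empty intervals. By Eqs. (10) and (14), for large $N$,
$$\tau\ge\frac{v_\tau}{\omega}J\Big(\frac{v_\tau}{v_0}\Big)\ge\frac{1-\eta}{1+\eta^2}\,N\log\Big(\frac1{\delta+2\eta}\Big)J(cN),$$
where $c>0$ depends only on $\eta$ and $\delta$. We use $J(cN)/J(N)\to1$ and then let $\eta\to0$. A response attaining this bound is constructed in Appendix A.

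Next, we prove Result 2(a). The function $g^\circ$ shows that $C>0$. Every admissible $g$ has $\psi_g(\theta)\le\gamma_g\theta\le C\theta$, so $J(N)\ge(\log N)/C$.

Conversely, let $g$ be admissible with $\gamma_g>0$, and let $0<s<1$. Concavity gives $\psi_{sg}(1)=\psi_g(s)>0$. Thus $1/\chi_{sg}$ is bounded on $(0,1]$ and tends to $1/(s\gamma_g)$ as $\theta\to0$. It follows that $\limsup J(N)/\log N\le1/(s\gamma_g)$. Letting $s\to1$ and $\gamma_g\to C$ proves the limit.

If $\phi_1\le R\phi_0$, then $\gamma_g\le(R-1)\langle g\rangle_0\le R-1$ for admissible $g$. If no such $R$ exists, there are sets $A$ for which $\phi_1(A)/\phi_0(A)$ is arbitrarily large or infinite. The function $g^\circ+M\mathbf 1_A$ is admissible whenever $0\le M\phi_0(A)\le\psi_{g^\circ}(1)$, and hence $C=\infty$.

To evaluate a finite $C$, we use Lagrange duality [16]. For a concave objective and a concave constraint on a convex set, with a strictly feasible point and a finite optimum, the optimum equals the infimum over $\lambda\ge0$ of the supremum of the Lagrangian. Here $g^\circ$ is strictly feasible, and the Lagrangian is
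$$\gamma_g+\lambda\psi_g(1)=\big\langle\lambda r(1-e^{-g})-(1+\lambda-r)g\big\rangle_0 .\tag{18}$$
Its supremum is infinite for $\lambda<R-1$. Wherever $r<1+\lambda$, the integrand is maximized at $g=z_\lambda(r)$, with value $h_\lambda(r)$. The supremum is convex and lower semicontinuous in $\lambda$, so the endpoint $\lambda=R-1$ may be omitted. This proves Eq. (7). Result 2(b) is proved in Appendix B.

For binary rewards with $0<\mu_0<\mu_1$, setting $g(0)=0$ can only increase both the objective and the constraint in Eq. (6). Thus $C=(\mu_1-\mu_0)z$, where $z>0$ solves $\mu_1(1-e^{-z})=\mu_0z$. For $\mu_1=0.6$ and $\mu_0=0.2$, we have $z\approx2.821$ and $(\log20)/C\approx2.65$.

### 3.4 Efficiency with Penalties

Negative responses can make $\langle\beta\rangle_0\le0$, in which case Eq. (15) imposes no restriction. However, they also expose the best arm to extinction. Result 3 describes the balance between these effects.

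Assume the conditions of Result 3(a), and let $\mathcal E(\tau)\le\delta$. For $p\in[0,1]$, we have
$$\min\{P,p\}\ge pP,\qquad \min\{P',p\}-\min\{P,p\}\le(P'-P)_+\mathbf 1_{P\le p}.$$
Summing over time and using Eq. (16), we obtain
$$(1-\delta)p\le\frac1N+\Gamma\sum_{t<\tau}\mathsf E\big[P_1(t)\mathbf 1_{P_1(t)\le p}\big].$$
We substitute $p=f_-(x)$ and average over $x\sim\phi_1$. By Eq. (1), the $t$-th summand becomes the probability that arm 1 is selected at play $t+1$ and goes extinct. These events are disjoint, and their total probability is at most $\mathcal E(\tau)\le\delta$. Therefore
$$(1-\delta)\langle f_-\rangle_1\le\frac1N+\delta\Gamma .$$

Since $\beta_-\le2f_-$ and $\delta\le1/2$, it follows that $\langle\beta_-\rangle_0\le4R(1/N+\delta\Gamma)$. Consequently,
$$\Gamma\le R\langle\beta\rangle_0+(R+1)\langle\beta_-\rangle_0\le R\langle\beta\rangle_0+8R^2\Big(\frac1N+\delta\Gamma\Big).$$
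Here $8R^2\delta\le1/2$, and Eq. (15) gives $\langle\beta\rangle_0\le1/N$ for large $N$. Hence $\Gamma\le18R^2/N$, and Eq. (17) yields
$$\tau_\pm^*\ge\frac{N\log(N/2)}{18R^2}.$$
Result 1 gives $\tau_\pm^*\le\tau_+^*=O(N\log N)$, which completes the proof of Result 3(a).

For the lower bound in Result 3(b), couple the system to one in which all arms have law $\phi_0$. The two agree until arm 1 is first played. By symmetry, each arm in the second system has mean selection probability $1/N$ at all times. Thus $\mathsf EP_1(\tau)\le\tau/N+1/N$, and $\tau_\pm^*\ge(1-\delta)N-1$.

For the upper bound, we use a response that rewards one set of outcomes and penalizes another. It is chosen so that inferior arms lose length on average, while the best arm is unlikely to be penalized when it is vulnerable. The construction and proof are in Appendix C.

## 4. Summary

In this study, we determined how far the choice of response can improve the LV decision-making method when one best arm competes with identical inferior arms. For nonnegative responses, Eq. (5) gives the optimal number of plays, including the leading constant. For signed responses with $f\ge-1/2$, reward densities, and small $\delta$, the optimal order is $N\log N$ if the log-likelihood ratio is bounded and $N$ otherwise. Problems with identical mean rewards, and hence identical LV equations under the linear response, can therefore have different optimal scalability.

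We remark that the optimal responses use knowledge of the reward laws, while the lower bounds hold even with this knowledge. For signed responses, we have not determined the leading constant, or the order for bounded log-likelihood ratios when $\delta>1/(16R^2)$.

## Appendix A: Construction of an Optimal Nonnegative Response

Fix $\eta\in(0,1/2)$, and set
$$L=\log N,\qquad \ell=\frac{\log(1/\delta)}{1-2\eta},\qquad V=N\ell .$$
Choose $g\ge0$, depending on $N$, whose integral in Eq. (4) with $X=N$ is at most $(1+\eta)J(N)$. Then $\langle g\rangle_0\le1$, and
$$V-\ell\le T:=\int_\ell^V\frac{d\theta}{\psi_{g/V}(\theta)}\le(1+\eta)VJ(N)=O(NL).$$
We show that the response
$$\beta=\min\{g/V,\ L^{-4}\}$$
reaches error $\delta$ within $(1+o(1))T$ plays. Letting $\eta\to0$ then completes the proof of Result 1.

**Effect of the truncation.** The monotonicity of $\chi_{g/V}$ gives
$$\chi_{g/V}(\theta)\ge\frac{\log(V/\theta)}T\qquad(\ell\le\theta<V).$$
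On the interval $[L^6,(1-\eta)V]$, we therefore have $\psi_{g/V}\ge\eta/T$. On the same interval,
$$\psi_\beta\ge\psi_{g/V}-e^{-L^2}\ge(1-o(1))\psi_{g/V}$$
uniformly. For $\theta\le L^6$ and large $N$, it follows that
$$\chi_\beta(\theta)\ge\chi_\beta(L^6)\ge\frac L{2T}.\tag{A1}$$
Combining the two ranges, we obtain
$$\int_L^{(1-\eta)V}\frac{d\theta}{\psi_\beta(\theta)}\le\frac{10\,T\log L}{L}+(1+o(1))T=(1+o(1))T.$$

Start the recursion (11) from $v_0=L$, and let $n$ be the first index with $v_n\ge(1-\eta)V$. We have $\psi_\beta(v_k)>0$ for $k<n$. The second inequality of Eq. (12) gives $n\le(1+o(1))T$.

**Invasion by the best arm.** Let $\theta=v_k$ with $k<n$, and put $y=\theta P$. Concavity gives $\psi_\beta(\theta(1-P))\ge(1-P)\psi_\beta(\theta)$. Since $y^2e^{-y}\le1$,
$$e^{-y}\{1-P\psi_\beta(\theta(1-P))\}\le e^{-v_{k+1}P}+\frac{\psi_\beta(v_k)}{v_k^2}.$$
Since $0\le\beta\le1/2$, we also have
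$$e^{-y}\langle e^{y\beta}-1-y\beta\rangle_0\le\tfrac12y^2e^{-y/2}\langle\beta^2\rangle_0\le\frac{2}{L^4V}.$$
We insert these bounds into Eq. (9), which is now an equality, and iterate over $n$ plays:
$$\mathsf Ee^{-LP_1(n)}\le e^{-v_n/N}+\sum_{k<n}\frac{v_{k+1}-v_k}{v_k^2}+\frac{2n}{L^4V}.$$
The sum is at most $2/L$, because $v_{k+1}\le2v_k$. The last term is $O(L^{-3})$. Markov's inequality gives
$$\Pr\big(P_1(n)<L^{-2}\big)\le e^{-(1-\eta)\ell}+o(1).\tag{A2}$$

**Exclusion of the other arms.** By Eq. (A1), $\gamma_\beta\ge L/(2T)=\Omega(1/N)$. Since $\langle\beta\rangle_0\le1/V$, both $\langle\beta\rangle_0$ and $\langle\beta\rangle_1$ are $O(\gamma_\beta)$. For the odds $Y=(1-P)/P$, Eq. (2) gives
$$\mathsf E_\tau Y'=Y\Big\{1+\Big\langle\frac\beta{1-\beta}\Big\rangle_0-\Big\langle\frac{\beta P}{P+\beta(1-P)}\Big\rangle_1\Big\}.$$
If $P\ge L^{-3}$, the factor in braces is $1-\gamma_\beta+O(\gamma_\beta/L)$, which is at most $1-\gamma_\beta/2$ for large $N$.

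Suppose that $P_1(n)\ge L^{-2}$, so that $Y\le L^2$. By the maximal inequality for nonnegative supermartingales, $P_1$ subsequently falls below $L^{-3}$ with probability at most $L^2/(L^3-1)$. After
$$n'=\lceil6\log L/\gamma_\beta\rceil=o(T)$$
further plays, the expectation of $Y$ restricted to paths that have not fallen below $L^{-3}$ is at most $1/L$. Since $1-P\le Y$, Eq. (A2) yields
$$\mathcal E(n+n')\le e^{-(1-\eta)\ell}+o(1).$$
This is less than $\delta$ for large $N$, as required.

## Appendix B: Evaluation for Gaussian Rewards

After an affine change of $x$, the two laws have unit variance and means $0$ and $d$. Thus $r(x)=e^{dx-d^2/2}$.

**Upper bound.** Let $s=\phi_1(x>0)-1/2\in(0,1/2)$. For $j\ge1$, let $x_j=j/d+d/2$ and $Q_j=\phi_0(x>x_j)$, and put $Q_0=1$. Consider the increasing staircase
$$g=g_0+\sum_{j\ge1}M_j\mathbf 1_{x>x_j},\qquad g_0=s\mathbf 1_{x>0},\qquad M_j=\frac{s^2}{4\cdot2^jQ_j}.$$
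For $\theta\le1$, the inequality $1-e^{-y}\ge y-y^2/2$ gives $\psi_{g_0}(\theta)\ge\theta s^2/2$. Since $\langle g-g_0\rangle_0=s^2/4$, we have $\psi_g(\theta)\ge\theta s^2/4$.

If $j\ge1$ and $\theta\le Q_j$, then $\theta g_0\le1/2$ and $\theta M_j\le1/32$. Hence
$$1-e^{-\theta g}\ge1-e^{-\theta g_0}+\tfrac12\theta M_j\mathbf 1_{x>x_j}.$$
Because $r\ge e^j$ for $x>x_j$, we have $\phi_1(x>x_j)\ge e^jQ_j$. For all $j\ge0$, it follows that
$$\psi_g(\theta)\ge\frac{s^2}{8}\Big(\frac e2\Big)^j\theta\qquad(\theta\le Q_j).$$
Integrating over each interval $[Q_{j+1},Q_j]$ gives
$$J(N)\le\frac8{s^2}\sum_{j\ge0}\Big(\frac2e\Big)^j\log\frac1{Q_{j+1}}.$$
Integrating the Gaussian density over $[x_j,x_j+1]$ shows that $\log(1/Q_j)\le(x_j+1)^2/2+1$. The series therefore converges, and the nondecreasing function $J$ has a finite limit. For $d\le1$, we have $s\ge d/3$ and $x_j+1\le5j/(2d)$, so $J_\infty\le Kd^{-4}$.

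**Lower bound.** Let $d\le1$, let $g$ be admissible, and let $e^{-1/d^2}\le\theta\le1$. Then
$$\chi_g(\theta)\le\chi_g(\theta)+25\psi_g(1).$$
We write the right-hand side as an integral over $x$ and split it at $x_*=d+2/d$.

For $x\le x_*$, we have $r\le e^{5/2}<13$. Since $(1-e^{-\theta g})/\theta\le g$, the maximization in Eq. (18) bounds the integrand by $h_{25}(r)\phi_0$. For $r\le1$, this is zero. For $r>1$, put $w=26-r\ge13$ and $y=26(r-1)/w$. Then
$$h_{25}(r)=w\{y-\log(1+y)\}\le wy^2/2\le26(r-1)^2.$$
Since $\langle(r-1)^2\rangle_0=e^{d^2}-1\le2d^2$, this region contributes at most $52d^2$.

The region $x>x_*$ has $\phi_1$-probability at most $e^{-2/d^2}$. It contributes at most
$$\frac{26}\theta e^{-2/d^2}\le26e^{-1/d^2}\le26d^2 .$$
Thus $\psi_g(\theta)\le78d^2\theta$. Integration over $[e^{-1/d^2},1]$ gives $J(N)\ge d^{-4}/78$ for all $N\ge e^{1/d^2}$.

## Appendix C: A Linear-Time Response Independent of $N$

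For disjoint sets $A$ and $B$, write $p_j=\phi_j(A)$ and $q_j=\phi_j(B)$. We use the response
$$\beta=\varepsilon\mathbf 1_A-\tfrac14\mathbf 1_B,\qquad0<\varepsilon\le\tfrac14 .$$
We require $q_0>0$ and, for some $\kappa\in(0,1]$,
$$p_0\le(1-\kappa)p_1,\qquad q_0\ge8\varepsilon p_0,\qquad q_1\le\frac{\kappa^2\delta\varepsilon p_1}{32}.\tag{C1}$$

**Choice of the sets.** Under the assumptions of Result 3(b), at least one of the following two cases occurs.

If $\phi_0/\phi_1$ is essentially unbounded, take
$$A=\{\phi_1>\phi_0\},\qquad B=\{\phi_0>M\phi_1\},\qquad\kappa=1-p_0/p_1,\qquad\varepsilon=q_0/8 .$$
Then $q_1\le8\varepsilon/M$, so Eq. (C1) holds for $M=256/(\kappa^2\delta p_1)$.

If $\phi_1/\phi_0$ is essentially unbounded, take $M=1024/\delta$, $A=\{\phi_1>M\phi_0\}$, and $\kappa=1/2$. Since $\phi_0$ has no atoms, we can choose $B\subset\{\phi_1\le\phi_0\}$ with $0<q_0\le2p_1/M$. Set $\varepsilon=Mq_0/(8p_1)$. Then $p_0\le p_1/M$ and $q_1\le q_0=8\varepsilon p_1/M$, which give Eq. (C1).

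**Survival of the best arm.** Let $\zeta$ be the first play at which arm 1 returns a reward in $B$ while $P\le1/2$. Arm 1 cannot go extinct before $\zeta$. Define $F=e^{-\kappa P_1}$ before $\zeta$, and $F=2/\delta$ from $\zeta$ onward. Put $u=\kappa\varepsilon$. Before $\zeta$, the contributions to $\mathsf E_\tau(F'/F-1)$ are as follows.

- Arm 1 with a reward in $A$ contributes at most $-P(1-P)p_1(1-e^{-u})$, by convexity of the exponential.
- Another arm with a reward in $A$ contributes at most $P(1-P)p_0(e^u-1)$, for the same reason.
- Another arm with a reward in $B$ contributes at most zero.
- Arm 1 with a reward in $B$ contributes at most $8P(1-P)q_1/\delta$. Indeed, $F'/F-1\le1-P$ if $P>1/2$, and $F'/F\le4/\delta\le8(1-P)/\delta$ otherwise.

Since $u\le\kappa/4$, we have $(1-\kappa)e^u\le1-\kappa/2$. By Eq. (C1),
$$(1-e^{-u})(p_1-e^up_0)\ge\frac u2\cdot\frac{\kappa p_1}2\ge\frac{8q_1}\delta .$$
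The contributions therefore sum to at most zero. Thus $F$ is a nonnegative supermartingale with $F(0)\le1$, and
$$\Pr(\zeta<\infty)\le\delta/2.\tag{C2}$$

**Number of wrong plays.** Let $W=\log P_1$ before $\zeta$, and afterwards keep $W$ at its last value before $\zeta$. Then $W\le0$ and $W(0)=-\log N$.

Plays of arm 1 contribute a nonnegative drift to $W$. This is immediate when $P\le1/2$. When $P>1/2$, put $Y=(1-P)/P<1$. The mean increment at such a play is
$$p_1\log(1+\varepsilon Y)+q_1\log(1-Y/4)\ge Y\Big(\frac{\varepsilon p_1}2-\frac{q_1}3\Big)\ge0 .$$

A play of another arm changes $W$ by $\log(1-\tilde\beta)$. This equals $\log(1-\beta)$ unless that arm goes extinct, in which case it is smaller by at most $1/4$. There are at most $N-1$ such extinctions. Moreover, Eq. (C1) gives
$$\langle\log(1-\beta)\rangle_0\ge q_0\log\frac54-\frac43\varepsilon p_0\ge\frac{q_0}{20}.$$
Summing the mean increments of $W$ up to a finite time, and then letting that time grow, we obtain
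$$\frac{q_0}{20}\sum_{\tau\ge0}\mathsf E\big[(1-P_1(\tau))\mathbf 1_{\tau<\zeta}\big]\le\log N+\frac N4\le\frac{3N}4 .$$
At most $30N/(q_0\delta)$ of the summands exceed $\delta/2$. By Eq. (C2), $\mathcal E(\tau)\le\delta$ at every other time. In particular, $\tau^*(\beta)\le30N/(q_0\delta)$ for every $N\ge2$, which completes the proof of Result 3(b).
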